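\documentclass[a4paper,12pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\re}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\inte}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stone}{\mathcal{M}_T(X)}
\newcommand{\sttwo}{\mathcal{M}_S(Y)}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cqd}{\hfill$\square$\medskip}

\begin{document}

\title{Periods of Approximate Equilibria in Ergodic Games\\ on Full Shifts and Linear Circle Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let each of two players be given a full shift or a linear expanding map of the circle, and let $D$ be the larger of the Hausdorff dimensions of the two spaces. In an ergodic game the players choose invariant measures $\mu$ and $\nu$, and player $i$ receives $\int A_i\,d\mu\,d\nu$, where $A_i$ is Lipschitz. We ask how long the orbits have to be if an $\eps$-Nash equilibrium is to be reached by mixing periodic orbits. We prove that periods up to
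$$\eps^{-(1-e^{-D})+o(1)}$$
are always enough, and we construct one zero-sum game that requires such periods for every small $\eps$. For the doubling map with the usual metric the exponent is $1-1/e$. The proofs also give, for these systems, the sharp worst-case exponent for the Wasserstein approximation of invariant measures by mixtures of periodic orbits. Finally, we show that periods $\eps^{-o(1)}$ are enough when $A_1=A_2$, as in the theorem of Bressaud and Quas for a single player.
\end{abstract}

\section{Introduction}

An ergodic game, as defined by Souza \cite{Sou}, is played on two dynamical systems $T:X\to X$ and $S:Y\to Y$. Player 1 picks a $T$-invariant probability $\mu$, player 2 picks an $S$-invariant probability $\nu$, and player $i$ is paid
\begin{equation}\label{payoff}
\varphi_i(\mu,\nu)=\int_{X\times Y}A_i(x,y)\,d\mu(x)\,d\nu(y),
\end{equation}
where $A_1$ and $A_2$ are Lipschitz potentials. Souza proved that a Nash equilibrium always exists. His proof goes through a fixed point theorem, and gives no information on how complicated the equilibrium strategies are. Here we determine how far this existence result can be made quantitative in terms of the simplest invariant measures, those carried by periodic orbits.

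Let $\eps_N$ be the least $\eps$ such that the game has an $\eps$-Nash equilibrium in which both players mix periodic orbits of period at most $N$. With a single player, this is the error made by restricting an ergodic optimization problem to such orbits, and its decay is the subject of a question of Yuan and Hunt \cite{YH}. Bressaud and Quas \cite{BQ} proved that on a full shift, for each Lipschitz potential, the error decays faster than every power of $N$ (see \cite{BQ,CM} for lower bounds). Their estimate is a main ingredient in the proofs that maximizing measures are generically periodic (see \cite{Co,HLMXZ}). For finite games, the search for simple approximate equilibria is also classical (see \cite{LMM}).

With two players the superpolynomial decay fails, and we find the exponent that replaces it. We suppose that each system is a full shift or a map $x\mapsto dx$ of the circle. Let $D$ be the larger of the two Hausdorff dimensions, and put
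$$\kappa=\kappa(D)=\frac{1}{1-e^{-D}}.$$
We prove that every game with Lipschitz potentials satisfies
$$\eps_N=O\big(N^{-\kappa}(\log N)^{3\kappa}\big).$$
Our main result is an example showing that $\kappa$ cannot be increased. It is a single zero-sum game for which
$$\eps_N\geq N^{-\kappa}\exp\big(-C(\log N)^{7/8}\big)\qquad\mbox{for all } N\geq2 .$$
The example also satisfies the mixed Lipschitz condition that is imposed on the potentials in \cite[Section 4]{Sou}. We do not determine the subpolynomial factor between the two bounds.

For comparison, there are two standard ways of approximating an invariant measure by periodic ones. Closing up orbit segments of length $N$ (as in \cite{Sig}) gives an error $O(N^{-1})$, and splitting the block frequencies into cycles of a de Bruijn graph gives $O(N^{-1/D})$. We know of no better earlier bound that applies to all games or to all invariant measures. The exponent $\kappa$ is strictly larger than both $1$ and $1/D$. For the doubling map with the usual metric both standard bounds are of order $1/N$, while $\kappa=e/(e-1)=1.58\ldots$

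The number $e$ comes from a problem about words. The long periodic orbits that are hard to replace are {\it clocks}: a short piece of the orbit tells the time roughly, and a longer piece tells it more precisely. The leading digits of the time must then be repeated often, and the later digits less often. All the digits compete for the same space, and this produces a harmonic sum. The same competition is known in information theory, in priority encoding \cite{PET} and in harmonic broadcasting \cite{PCL,ES}. Our entropy argument is in the spirit of the lower bounds in \cite{PET,ES}, and our schedule for the digits is of the type used by P\^aris \cite{Pa}. The idea of letting one player test countably many moments of the other's strategy goes back at least to Glicksberg and Gross \cite{GG}.

Section \ref{sec:setting} contains the definitions. The upper bound is proved in section \ref{sec:upper} and the example is built in section \ref{sec:lower}. In section \ref{sec:exponent} we collect the consequences for periods and for Wasserstein approximation. Section \ref{sec:common} treats players with a common payoff, for whom the superpolynomial decay survives.

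\section{Periodic orbits and games}\label{sec:setting}

Let $d\geq 2$ and $0<\theta<1$. We denote by $\sigma$ the shift on the space $\Sigma_d$ of sequences $x=x_0x_1x_2\ldots$ with letters in $\{0,\ldots,d-1\}$. We use the metric $\rho(x,x')=\theta^n$, where $n\in\{0,1,\ldots,\infty\}$ is the length of the longest common prefix of $x$ and $x'$.

\begin{definition}
A standard system $(X,d_X,T)$ is one of the following:
\begin{enumerate}
\item[a)] $X=\Sigma_d$, $d_X=\rho$ and $T=\sigma$;
\item[b)] $X=\re/\inte$, $d_X(x,x')=\|x-x'\|^\alpha$ and $T(x)=dx$, where $0<\alpha\leq1$ and $\|\cdot\|$ is the distance to the nearest integer. In this case we put $\theta=d^{-\alpha}$.
\end{enumerate}
Its dimension is $D_X=\log d/\log(1/\theta)$, the Hausdorff dimension of $(X,d_X)$.
\end{definition}

In both cases $T$ is $\theta^{-1}$-Lipschitz. Let $\pi:\Sigma_d\to X$ be the identity in case a), and $\pi(x)=\sum_i x_id^{-i-1}$ in case b). Then $\pi$ is $1$-Lipschitz and onto, $\pi\circ\sigma=T\circ\pi$, and every $T$-invariant probability is the image of a $\sigma$-invariant one. We will also need a bound in the other direction.

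\begin{lemma}\label{coding}
If $x\in\Sigma_d$ does not contain $s$ consecutive equal letters, then
$d_X(\pi x,\pi x')\geq\theta^{s+1}\rho(x,x')$ for all $x'\in\Sigma_d$.
\end{lemma}

\noindent{\bf Proof of lemma \ref{coding}:}
Only case b) needs an argument. If $\rho(x,x')=\theta^n>0$, the first $n+1$ letters of $x$ and of $x'$ define two different closed $d$-adic arcs of length $d^{-n-1}$, which contain $\pi x$ and $\pi x'$ respectively. The next $s$ letters of $x$ are neither all $0$ nor all $d-1$. So $\pi x$ is at least $d^{-n-1-s}$ away from both ends of its arc, in the usual metric. \cqd

From now on $(X,T)$ and $(Y,S)$ are standard systems with parameters $(d,\theta)$ and $(d',\theta')$, and $D=\max\{D_X,D_Y\}$. Constants, including those in $O(\cdot)$, depend only on the systems unless we say otherwise. The sets of invariant probabilities are $\stone$ and $\sttwo$. The Wasserstein-1 distance is
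$$W^1(\mu,\mu')=\sup_{\Lip(f)\leq1}\int f\,d(\mu-\mu').$$
On $X\times Y$ we use the sum of the two metrics. If $A_i$ is $L$-Lipschitz, the payoff \eqref{payoff} satisfies
\begin{equation}\label{payoff-lip}
|\varphi_i(\mu,\nu)-\varphi_i(\mu',\nu')|\leq L\big(W^1(\mu,\mu')+W^1(\nu,\nu')\big).
\end{equation}

A {\it periodic measure} is the uniform probability on a periodic orbit. Let $\Per_N(X)\subset\stone$ be the convex hull of the periodic measures of period at most $N$, and define $\Per_N(Y)$ in the same way. The number of orbits and their weights are not restricted.

\begin{definition}
A pair $(\mu,\nu)\in\stone\times\sttwo$ is an $\eps$-equilibrium if
$$\varphi_1(\tilde\mu,\nu)\leq\varphi_1(\mu,\nu)+\eps\quad\mbox{and}\quad\varphi_2(\mu,\tilde\nu)\leq\varphi_2(\mu,\nu)+\eps$$
for all $\tilde\mu\in\stone$ and $\tilde\nu\in\sttwo$. We denote by $\eps_N(A_1,A_2)$ the least $\eps$ for which $\Per_N(X)\times\Per_N(Y)$ contains an $\eps$-equilibrium.
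\end{definition}

The least value exists by compactness and \eqref{payoff-lip}. In these terms, \cite[Theorem 1]{Sou} says that every game with Lipschitz potentials has a $0$-equilibrium. Two classes of examples are singled out in \cite{Sou}: zero-sum games, where $A_2=-A_1$, and games with a common payoff, where $A_2=A_1$. The first class will contain the slowest possible decay of $\eps_N$, while in the second the decay is always superpolynomial.

We end this section with a well-known tool, often called Ma\~n\'e's lemma (see \cite{Bo,CLT}). We recall the proof because we need a uniform constant. Let $\beta(f)$ be the maximum of $\int f\,d\mu$ over the invariant probabilities.

\begin{lemma}\label{mane}
For every Lipschitz $f:\Sigma_d\to\re$ there is a function $g\leq0$ such that $\Lip(g)\leq \frac{2}{1-\theta}\Lip(f)$ and $\int g\,d\mu=\int f\,d\mu-\beta(f)$ for every invariant probability $\mu$. In particular $g$ vanishes on the support of any maximizing measure, and every invariant probability carried by that support is maximizing.
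\end{lemma}

\noindent{\bf Proof of lemma \ref{mane}:}
Let $u(x)$ be the supremum of $\sum_{i<|w|}\big(f(\sigma^i(wx))-\beta(f)\big)$ over all finite words $w$, including the empty one. Each sum is a $\frac{\theta}{1-\theta}\Lip(f)$-Lipschitz function of $x$, and for non-empty $w$ it is at most $0$ at $x=www\ldots$. So $u$ is finite and has the same Lipschitz bound. By construction $u\circ\sigma\geq u+f-\beta(f)$. Take $g=f-\beta(f)+u-u\circ\sigma$. \cqd

\section{Recurrence and games}\label{sec:upper}

In this section we prove the bound that holds for all games.

\begin{theorem}\label{upper}
Let $(X,T)$ and $(Y,S)$ be standard systems. There is a constant $C$ such that, for all $L$-Lipschitz potentials $A_1,A_2$ and all $N\geq2$,
$$\eps_N(A_1,A_2)\leq CL\left(\frac{(\log N)^3}{N}\right)^{\kappa(D)}.$$
\end{theorem}

We need two lemmas. They concern the single system $X$, and in them $\kappa$ stands for $\kappa(D_X)$. Note that $\kappa>1$ and $\kappa/(\kappa-1)=e^{D_X}$. The first lemma says that every orbit has a return which is very close in comparison with its duration.

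\begin{lemma}\label{recurrence}
There is a constant $C$ such that, for every $x\in\Sigma_d$ and $N\geq 2$, there are integers $0\leq a<b\leq N$ with
$$\rho(\sigma^ax,\sigma^bx)\leq C\,(b-a)\left(\frac{(\log N)^3}{N}\right)^{\kappa}.$$
\end{lemma}

\noindent{\bf Proof of lemma \ref{recurrence}:}
In this proof $\log$ and the Shannon entropy $H$ are taken in base 2. We use two standard facts (see \cite{CT}). First, for a stationary process, the entropy of the first $j$ letters divided by $j$ is non-increasing in $j$. Second, if two random words $w,w'$ of length $j$ differ with probability $p$, then Fano's inequality gives
\begin{equation}\label{fano}
|H(w)-H(w')|\leq -p\log p-(1-p)\log(1-p)+p\,j\log d .
\end{equation}

Let $m$ be a large integer and $\eps=(m^32^{-m})^\kappa$. It is enough to find $0\leq a<b<2^m$ with $\rho(\sigma^ax,\sigma^bx)\leq\eps(b-a)$. Suppose there are none. Put $\lambda=\log(1/\theta)$ and
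$$E=\log(1/\eps)-m+\log m=(\kappa-1)m-(3\kappa-1)\log m,\qquad M=m-\lceil3\log m\rceil,$$
$$j_i=\lceil (E+i)/\lambda\rceil\qquad(0\leq i\leq M).$$
The integers $j_i$ are non-decreasing, and lie between two positive constant multiples of $m$. If the same word of length $j_i$ starts in $x$ at two positions $0\leq a<b<2^m$, our assumption gives
\begin{equation}\label{close}
b-a<\theta^{j_i}/\eps\leq 2^{m-i}/m .
\end{equation}

Choose $\tau$ uniformly at random in $\{0,\ldots,2^m-1\}$. Let $Q_i$ be the dyadic interval of length $2^{m-i}$ that contains $\tau$, let $w_j=x_\tau\ldots x_{\tau+j-1}$, and define
$$F(j,i)=H(w_j\,|\,Q_i).$$
We make two estimates, both for $0\leq i<M$.

The pair $(Q_i,w_{j_i})$ determines $Q_{i+1}$, unless the word $w_{j_i}$ starts in both halves of $Q_i$. In that case, by \eqref{close}, $\tau$ is at distance less than $2^{m-i}/m$ from the other half, which has probability at most $2/m$. By the symmetry of mutual information,
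\begin{equation}\label{first}
F(j_i,i)-F(j_i,i+1)=1-H(Q_{i+1}\,|\,Q_i,w_{j_i})\geq1-\frac2m .
\end{equation}

Next, condition on $Q_{i+1}=I$, and note that $|I|\geq m^3$. Extend the restriction of $x$ to $I$ periodically, and let $w_j'$ be the word of length $j$ that starts at $\tau$ in this extension. These words come from a stationary process, so $H(w_j')/j$ is non-increasing. For $j\in\{j_i,j_{i+1}\}$ the words $w_j$ and $w_j'$ differ with probability at most $j/|I|=O(m^{-2})$, so by \eqref{fano} their entropies differ by $O(1/m)$. Averaging over $I$, we get
\begin{equation}\label{second}
\frac{F(j_i,i+1)}{j_i}\geq\frac{F(j_{i+1},i+1)}{j_{i+1}}-O(m^{-2}).
\end{equation}

The numbers $u_i=F(j_i,i)/j_i$ lie between $0$ and $\log d=\lambda D_X$. By \eqref{first} and \eqref{second},
$$u_i-u_{i+1}\geq\frac1{j_i}-O(m^{-2})\geq\frac{\lambda}{E+i}-O(m^{-2}).$$
We add these inequalities and divide by $\lambda$. Since $E+M=\kappa m-(3\kappa+2)\log m+O(1)$, the result is
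\begin{align*}
D_X&\geq\ln\frac{E+M}{E}-O(1/m)\\
&\geq\ln\frac{\kappa}{\kappa-1}+\left(\frac{3\kappa-1}{\kappa-1}-\frac{3\kappa+2}{\kappa}\right)\frac{\log m}{m}-O(1/m)\\
&=D_X+\frac{2}{\kappa(\kappa-1)}\cdot\frac{\log m}{m}-O(1/m).
\end{align*}
None of the constants depends on $x$, so this is a contradiction for all $m$ beyond a bound that depends only on $d$ and $\theta$. \cqd

\begin{lemma}\label{wasserstein}
There is a constant $C$ such that, for every $\mu\in\stone$ and $N\geq2$, some $\mu'\in\Per_N(X)$ satisfies $W^1(\mu,\mu')\leq C\big((\log N)^3/N\big)^\kappa$.
\end{lemma}

\noindent{\bf Proof of lemma \ref{wasserstein}:}
By lifting $\mu$ and projecting $\mu'$, we may assume that $X=\Sigma_d$. Let $\Lip(f)\leq1$, let $g$ be given by lemma \ref{mane}, and take $x$ in the support of a maximizing measure. Then $g(\sigma^ix)=0$ for all $i$. Take $a<b$ from lemma \ref{recurrence}, put $q=b-a$, and let $p$ be the periodic sequence that repeats $x_a\ldots x_{b-1}$.

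If $\sigma^ax$ and $\sigma^bx$ share a prefix of length $n$, then $p$ and $\sigma^ax$ share a prefix of length $q+n$. So $\rho(\sigma^ip,\sigma^{a+i}x)\leq\theta^{q-i}\rho(\sigma^ax,\sigma^bx)$ for $0\leq i<q$. The periodic measure $\mu_p\in\Per_N(X)$ of $p$ therefore satisfies
$$\int f\,d(\mu-\mu_p)\leq-\int g\,d\mu_p\leq\frac{2\theta}{(1-\theta)^2}\cdot\frac{\rho(\sigma^ax,\sigma^bx)}{q}\leq C\left(\frac{(\log N)^3}{N}\right)^\kappa .$$

The $1$-Lipschitz functions that vanish at a given point form a convex set, compact in the uniform norm, and $\Per_N(X)$ is a polytope. The expression $\int f\,d(\mu-\mu')$ is continuous, and affine in each of $f$ and $\mu'$. The minimax theorem (see \cite{Sion}) gives
$$\min_{\mu'\in\Per_N(X)}W^1(\mu,\mu')=\max_{\Lip(f)\leq1}\;\min_{\mu'\in\Per_N(X)}\int f\,d(\mu-\mu'),$$
and we have just bounded the right-hand side. \cqd

\noindent{\bf Proof of theorem \ref{upper}:}
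Let $(\mu,\nu)$ be a $0$-equilibrium, given by \cite[Theorem 1]{Sou}. The function $\kappa(\cdot)$ is decreasing. So lemma \ref{wasserstein}, applied to both systems, gives $\mu'\in\Per_N(X)$ and $\nu'\in\Per_N(Y)$ at distance at most $\delta=C((\log N)^3/N)^{\kappa(D)}$ from $\mu$ and $\nu$. By \eqref{payoff-lip}, for every $\tilde\mu\in\stone$,
$$\varphi_1(\tilde\mu,\nu')\leq\varphi_1(\tilde\mu,\nu)+L\delta\leq\varphi_1(\mu,\nu)+L\delta\leq\varphi_1(\mu',\nu')+3L\delta .$$
The same argument applies to player 2. \cqd

\section{Clocks and zero-sum games}\label{sec:lower}

We now show that the exponent in theorem \ref{upper} is the best possible. Our potential will be Lipschitz, and will also satisfy the mixed condition
\begin{equation}\label{mixed}
|A(x,y)-A(x',y)-A(x,y')+A(x',y')|\leq d_X(x,x')\,d_Y(y,y').
\end{equation}

\begin{theorem}\label{lower}
Let $(X,T)$ and $(Y,S)$ be standard systems. There are a Lipschitz potential $A$ satisfying \eqref{mixed} and a constant $C$ such that, for all $N\geq2$,
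$$\eps_N(A,-A)\geq N^{-\kappa(D)}\exp\big(-C(\log N)^{7/8}\big).$$
\end{theorem}

Exchanging the players if necessary, we assume that $D=D_X$, so that $d=\theta^{-D}$. The first lemma constructs the clocks. The second gives functions that detect them, and player 2 will choose among these functions. We write $|a|_P$ for the distance from the integer $a$ to $P\inte$.

\begin{lemma}\label{clock}
There is $k_0$ with the following property. For each $k\geq k_0$ there are a point $\zeta_k\in X$ of period $P_k$, with orbit $Z_k$, and a number $\delta_k>0$ such that:
\begin{enumerate}
\item[a)] $P_k=\theta^{-(e^D-1)k^4+O(k^3)}$ and $\delta_k=\theta^{\,e^Dk^4+O(k^{7/2})}$;
\item[b)] $d_X(T^a\zeta_k,T^b\zeta_k)\geq\delta_k\,|a-b|_{P_k}$ for all $a,b\geq0$;
\item[c)] if $k_0\leq l\leq k^2$ and $l\neq k$, the distance between $Z_k$ and $Z_l$ is at least $2\theta^{3k^2}$.
\end{enumerate}
\end{lemma}

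\noindent{\bf Proof of lemma \ref{clock}:}
Fix a large $k$. We build a periodic sequence $z\in\Sigma_d$ out of {\it packets}, each of which carries one digit of a slowly advancing counter.

\medskip
{\it The counter.} For $0\leq r\leq k$ put
$$m_r=\lfloor k\,e^{Dr/k}\rfloor,\qquad n_r=m_0+\cdots+m_{r-1},$$
with $n_0=0$, and let $n=n_k$. Summing the geometric series gives $Dn_r=k^2(e^{Dr/k}-1)+O(k)$, uniformly in $r$. Hence
\begin{equation}\label{schedule}
km_r=k^2+Dn_r+O(k),\qquad Dn=(e^D-1)k^2+O(k).
\end{equation}
The counter has $n$ digits in the even base $B=2d^{k^2}$, and runs through the reflected Gray code $G(0),\ldots,G(B^n-1)$. This list of all words of $n$ digits is defined recursively: the first digit takes the values $0,\ldots,B-1$ in turn, and is followed by the list for $n-1$ digits, read forwards if the first digit is even and backwards if it is odd. Two properties follow by induction.
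\begin{enumerate}
\item[(G1)] $G(c)$ and $G(c+1)$ differ in exactly one digit, for every $c$ modulo $B^n$. (For $c=B^n-1$ this uses that $B$ is even.)
\item[(G2)] The words with a given prefix of length $i$ occupy $B^{n-i}$ consecutive places in the list.
\end{enumerate}

{\it The schedule.} Let $\Phi=k\,m_0m_1\cdots m_{k-1}$, so that $\log\Phi=O(k\log k)$. The packets are numbered $t=0,\ldots,\Phi B^n-1$, and are then repeated periodically. Those with $\lfloor t/\Phi\rfloor=c$ form {\it frame} $c$. If $t=kv+r$ with $0\leq r<k$, and $t$ is in frame $c$, then packet $t$ carries the digit of $G(c)$ with index
$$n_r+1+(v\bmod m_r).$$
Since every $km_r$ with $r<k$ divides $\Phi$, this index depends only on $t\bmod\Phi$. Since $m_0\leq m_1\leq\cdots$, for each $r<k$ any $km_r$ consecutive packets include all the indices $1,\ldots,n_{r+1}$.

\medskip
{\it The packets.} Let $s=\lfloor\sqrt k\rfloor$. A {\it syllable} is a word of length $s$ that ends in $01$, so there are $d^{s-2}$ syllables. Packet $t$ consists of the {\it marker} $10^k1$ followed by $\lceil\log_d(2\Phi B)/(s-2)\rceil$ syllables. Through a fixed injective code, the syllables record the pair formed by $t\bmod 2\Phi$ and the digit that the packet carries. All packets have the same length
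$$\ell=k^2+O(k^{3/2}).$$
Let $z$ be the concatenation of the packets. It repeats after $P=\ell\Phi B^n$ letters, and $P$ is a multiple of $2\Phi\ell$. By \eqref{schedule}, $P_k=P$ has the size stated in a). Apart from the runs $0^k$ in the markers, every maximal run of equal letters in $z$ has length less than $\sqrt k$. In particular the word $10^k1$ occurs only at the beginning of packets.

\medskip
{\it Reading the time.} For $0\leq r<k$ let $J_r=(km_r+1)\ell$.

\medskip
{\it Claim:} If the words of length $J_r$ that start in $z$ at positions $a$ and $b$ are equal, then $a\equiv b\pmod{2\Phi\ell}$ and $|a-b|_P\leq PB^{-n_{r+1}}$.

\medskip
{\it Proof of the Claim:} The word at $a$ contains $km_r$ consecutive complete packets. Because of the markers, the same parts of the word at $b$ are also packets. Corresponding packets have the same number modulo $2\Phi$, so $a\equiv b\pmod{2\Phi\ell}$. They also carry digits with the same index and the same value.

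Let $c$ and $c'$ be the frames that contain the positions $a$ and $b$. As $J_r\leq\Phi\ell$, the word at $a$ lies within frames $c$ and $c+1$. For each index $i\leq n_{r+1}$ choose one of our packets with that index, and let $g_i$ be its digit. Each $g_i$ is the $i$-th digit of $G(c)$ or of $G(c+1)$. By (G1), the whole word $g_1\ldots g_{n_{r+1}}$ is then a prefix of $G(c)$ or of $G(c+1)$. For the same reason it is a prefix of $G(c')$ or of $G(c'+1)$. By (G2), $c$ and $c'$ lie among $B^{n-n_{r+1}}+1$ cyclically consecutive values, so $|c-c'|_{B^n}\leq B^{n-n_{r+1}}$. Since $a-b\equiv(c-c')\Phi\ell\pmod P$, the Claim follows.

\medskip
Now let $a\not\equiv b\pmod P$, and write $\rho(\sigma^az,\sigma^bz)=\theta^j$. We have $j<J_{k-1}$, for otherwise the Claim would make $|a-b|_P$ a positive multiple of $2\Phi\ell$ that is at most $PB^{-n}=\Phi\ell$. Let $r$ be the least index with $j<J_r$. Then $|a-b|_P\leq PB^{-n_r}$: this is trivial if $r=0$, and otherwise it is the Claim for $r-1$. By \eqref{schedule},
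$$J_r=k^4+Dk^2n_r+O(k^{7/2}),$$
while $B^{n_r}\geq\theta^{-Dk^2n_r}$. The terms that depend on $r$ cancel, and
$$\frac{\rho(\sigma^az,\sigma^bz)}{|a-b|_P}\geq\frac{\theta^{J_r}B^{n_r}}{P}\geq\frac{\theta^{\,k^4+O(k^{7/2})}}{P}=\theta^{\,e^Dk^4+O(k^{7/2})}.$$
Put $\zeta_k=\pi z$. As $z$ does not contain $k+1$ consecutive equal letters, lemma \ref{coding} shows that passing to $X$ costs at most a factor $\theta^{k+2}$. This proves a) and b). By b), $P$ is the least period of $\zeta_k$.

For c), note that every subword of $z$ of length $2\ell$ contains $10^k1$. In the sequence built for $l$, every maximal run of zeros has length $l\neq k$ or length less than $\sqrt l\leq k$, so this sequence does not contain $10^k1$. By lemma \ref{coding}, the distance between $Z_k$ and $Z_l$ is at least $\theta^{2\ell+k+2}$, which exceeds $2\theta^{3k^2}$ for large $k$. \cqd

\begin{lemma}\label{tests}
If $k_0$ is large enough, there are a measure $\mu^*\in\stone$ and, for each $k\geq k_0$, a $1$-Lipschitz function $f_k:X\to[-1,1]$ and a number $\gamma_k=\theta^{\,e^Dk^4+O(k^{7/2})}$ in $(0,1]$, such that
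$$\int f_k\,d\mu^*\geq\gamma_k\qquad\mbox{and}\qquad\int f_k\,d\mu\leq0\quad\mbox{for all }\mu\in\Per_N(X),\ N\leq P_k/2 .$$
\end{lemma}

\noindent{\bf Proof of lemma \ref{tests}:}
Put $\eta_k=\theta\delta_k/2$ and $R_k=\theta^{3k^2}$. Since $P_k\eta_k=\theta^{\,k^4+O(k^{7/2})}$, we may assume that
\begin{equation}\label{small}
P_k\eta_k\leq\theta R_k\qquad\mbox{for all }k\geq k_0 .
\end{equation}
Let $\Delta(x)$ be the distance from $x$ to $Z_k$, and define
$$f_k(x)=\max\big\{\eta_k-\Delta(x),\ \min\{0,\Delta(x)-2R_k\}\big\}.$$
This function is $1$-Lipschitz and takes values in $[-R_k,\eta_k]$. It equals $\eta_k-\Delta$ where $\Delta\leq R_k$, it is non-positive where $\Delta>R_k$, and it vanishes where $\Delta\geq2R_k$.

Consider a periodic orbit $x_i=T^ix_0$, $i\in\inte/q\inte$, of period $q\leq P_k/2$. Let $T^{c_i}\zeta_k$ be a point of $Z_k$ nearest to $x_i$. By lemma \ref{clock} b),
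$$\delta_k\,|c_{i+1}-c_i-1|_{P_k}\leq d_X(T^{c_{i+1}}\zeta_k,T^{c_i+1}\zeta_k)\leq\Delta(x_{i+1})+\theta^{-1}\Delta(x_i).$$
The integers $c_{i+1}-c_i-1$ add up to $-q$, and $|-q|_{P_k}=q$. Summing over $i$ gives $\delta_kq\leq2\theta^{-1}\sum_i\Delta(x_i)$, that is,
\begin{equation}\label{average}
\sum_i\Delta(x_i)\geq q\eta_k .
\end{equation}

We deduce that $\sum_if_k(x_i)\leq0$. If $\Delta(x_i)\leq R_k$ for all $i$, this is \eqref{average}. If $\Delta(x_i)>R_k$ for all $i$, every term is non-positive. In the remaining case there is an $i$ with $\Delta(x_i)\leq R_k<\Delta(x_{i+1})$. Since $\Delta(x_{i+1})\leq\theta^{-1}\Delta(x_i)$, we get $f_k(x_i)\leq\eta_k-\theta R_k$. The sum is then at most $q\eta_k-\theta R_k$, which is non-positive by \eqref{small}. This proves the assertion about $\Per_N(X)$.

Let $\mu_k$ be the periodic measure on $Z_k$, and put
$$\mu^*=c\sum_{k\geq k_0}2^{-k^3}\mu_k,$$
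where $c$ makes the total mass equal to 1. The function $f_k$ equals $\eta_k$ on $Z_k$. By lemma \ref{clock} c), it vanishes on all the other orbits $Z_l$ with $l\leq k^2$. Hence
$$\int f_k\,d\mu^*\geq c\,\Big(2^{-k^3}\eta_k-\sum_{l>k^2}2^{-l^3}\Big)\geq c\,\big(2^{-k^3}\eta_k-2^{-k^6}\big).$$
As $\log(1/\eta_k)=O(k^4)$, for $k_0$ large the right-hand side is at least $\gamma_k:=c\,2^{-k^3}\eta_k/2$, for all $k\geq k_0$. \cqd

\noindent{\bf Proof of theorem \ref{lower}:}
For $k\geq k_0$, let $y_k\in Y$ be the point coded by the periodic sequence $10^k10^k\ldots$, and let $\nu_k$ be its periodic measure. Among all the shifts of all these sequences, only the code of $y_k$ begins with $10^k1$. By lemma \ref{coding}, the other shifts code points at distance at least $t_k=(\theta')^{2k+3}$ from $y_k$. So the $1$-Lipschitz function
$$\chi_k(y)=\max\{0,\ t_k-d_Y(y,y_k)\}$$
satisfies $\int\chi_k\,d\nu_k=t_k/(k+1)$, and $\int\chi_k\,d\nu_l=0$ for $l\neq k$. Define
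$$A(x,y)=\sum_{k\geq k_0}2^{-k}\big(f_k(x)-\gamma_k\big)\chi_k(y).$$
The factors $f_k-\gamma_k$ and $\chi_k$ are $1$-Lipschitz and uniformly bounded, so $A$ is Lipschitz and satisfies \eqref{mixed}. We take $A_1=A$ and $A_2=-A$.

Let $(\mu,\nu)$ be an $\eps$-equilibrium with $\mu\in\Per_N(X)$. Here $\nu$ may be any invariant probability. Let $k\geq k_0$ be the least index with $P_k\geq2N$. By lemma \ref{tests}, and because all the functions $\chi_l$ are non-negative,
$$\varphi_1(\mu^*,\nu)\geq0,\qquad\varphi_1(\mu,\nu_k)\leq-\frac{2^{-k}\gamma_kt_k}{k+1}.$$
Player 1 gains at most $\eps$ by moving to $\mu^*$, and player 2 gains at most $\eps$ by moving to $\nu_k$. Adding the two gains, we obtain
$$2\eps\geq\varphi_1(\mu^*,\nu)-\varphi_1(\mu,\nu_k)\geq\frac{2^{-k}\gamma_kt_k}{k+1}=\theta^{\,e^Dk^4+O(k^{7/2})}.$$
By lemma \ref{clock} a) and the minimality of $k$,
\begin{equation}\label{kN}
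N=\theta^{-(e^D-1)k^4+O(k^3)}.
\end{equation}
Since $e^D/(e^D-1)=\kappa(D)$ and $k^{7/2}=O((\log N)^{7/8})$, the theorem follows. \cqd

\section{The exponent}\label{sec:exponent}

Let us restate the two theorems in terms of periods. For a game on standard systems, let $N(\eps)$ be the least $N$ with $\eps_N\leq\eps$. By theorem \ref{upper}, every game with Lipschitz potentials has
$$N(\eps)=O\big(\eps^{-(1-e^{-D})}(\log(1/\eps))^3\big)\qquad\mbox{as }\eps\to0,$$
where the constant also depends on the Lipschitz constants. For the game of theorem \ref{lower} we then have a true limit,
$$\lim_{\eps\to0}\frac{\log N(\eps)}{\log(1/\eps)}=1-e^{-D}.$$
For $\alpha$-H\"older potentials over two linear expanding maps of the circle, $D=1/\alpha$. The sharp exponent for the period is then $1-e^{-1/\alpha}$, whatever the degrees of the maps.

The proofs also settle three approximation problems on a single system.

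\begin{theorem}\label{single}
Let $(X,T)$ be a standard system. There is $\mu^*\in\stone$ such that each of the quantities
$$W^1(\mu^*,\Per_N(X)),\qquad\sup_{\mu\in\stone}W^1(\mu,\Per_N(X)),$$
$$\sup_{\Lip(f)\leq1}\Big(\beta(f)-\max_{\mu\in\Per_N(X)}\int f\,d\mu\Big)$$
equals $N^{-\kappa(D_X)+o(1)}$ as $N\to\infty$.
\end{theorem}

\noindent{\bf Proof of theorem \ref{single}:}
The first and third quantities are at most the second, which is bounded by lemma \ref{wasserstein}. Take $\mu^*$ from lemma \ref{tests}, with $D=D_X$, and let $k\geq k_0$ be the least index with $P_k\geq2N$. The function $f_k$ shows that all three quantities are at least $\gamma_k$. By \eqref{kN}, $\gamma_k=N^{-\kappa(D_X)+o(1)}$. \cqd

The third quantity explains the difference between one player and two. The estimate of Bressaud and Quas holds for each potential, but it is not uniform, and the worst potential changes with $N$. In a zero-sum game the opponent can select that potential, so a single game is hard for every $N$.

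\section{Ergodic optimization and a common payoff}\label{sec:common}

This last section does not use sections \ref{sec:upper} to \ref{sec:exponent}. We show that a conflict of interest is needed for the polynomial lower bound.

\begin{theorem}\label{common}
Let $(X,T)$ and $(Y,S)$ be standard systems, and let $A_1=A_2=A$ be Lipschitz. For every $s>0$ and every $N$ large enough (depending on $A$ and $s$), there is an $N^{-s}$-equilibrium in which each player uses a single periodic orbit of period at most $N$.
\end{theorem}

It is not enough to apply the theorem of \cite{BQ} to each player in turn, because after the first replacement the second player faces a potential that depends on $N$. We need a version that is uniform over the potentials for which a given measure is nearly maximizing. We adapt the argument of \cite{BQ}, and use the following result from that paper (\cite[Lemma 5]{BQ}, also stated in \cite[Lemma 3.4]{HLMXZ}): {\it a non-empty subshift of finite type on $V$ symbols, with forbidden words of length 2 and entropy $h$, has a periodic point of period at most $1+Ve^{1-h}$.} Entropies are now in base $e$.

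\begin{lemma}\label{heavy}
Let $\nu$ be a measure of maximal entropy of a subshift $Z\subset\Sigma_d$. There are periodic measures $\nu_j$ on $\Sigma_d$, of period $e^{o(j)}$ as $j\to\infty$, such that for every Lipschitz $f$
$$\beta(f)-\int f\,d\nu_j\leq d^{4j}\Big(\beta(f)-\int f\,d\nu\Big)+\frac{2}{1-\theta}\Lip(f)\,\theta^j .$$
\end{lemma}

\noindent{\bf Proof of lemma \ref{heavy}:}
Let $h$ be the entropy of $Z$. Consider the directed graph whose vertices are the $e^{jh+o(j)}$ words of length $j$ in $Z$, with an edge $u\to v$ whenever the cylinder $[uv]$ has positive measure. Give this edge the weight $\nu[uv]$. The total weight is 1, and at each vertex the incoming and outgoing weights are equal. So the weights are a positive combination of simple cycles, each of length at most $d^j$.

Call an edge {\it heavy} if its weight is at least $d^{-4j}$, and discard every cycle that uses an edge which is not heavy. The total weight removed is at most $d^{2j}\cdot d^{-4j}\cdot d^j=d^{-j}$. After normalization, what remains is the two-step distribution of a stationary Markov chain that uses only heavy edges. This distribution is within $d^{-j}$ of the original one in total variation. Let $H_j$ be the entropy of $\nu$ on words of length $j$. By \eqref{fano}, applied to optimal couplings, the entropy of the chain is $H_{2j}-H_j+o(1)$, which is at least $jh-o(1)$.

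By the result quoted above, there is a cycle of heavy edges of length $e^{o(j)}$. Concatenate its vertices into a periodic sequence, and let $\nu_j$ be the corresponding measure. Its period is $e^{o(j)}$. Each subword $w$ of length $j$ of this sequence lies inside a heavy word $uv$, so $\nu[w]\geq d^{-4j}$.

Let $g\leq0$ be given by lemma \ref{mane}. For each such $w$, the $\nu$-average of $-g$ over $[w]$ is at most $d^{4j}\int(-g)\,d\nu$. Hence $-g\leq d^{4j}\int(-g)\,d\nu+\Lip(g)\theta^j$ on all of $[w]$. These cylinders carry $\nu_j$, and integration gives the lemma. \cqd

\noindent{\bf Proof of theorem \ref{common}:}
Let $\varphi$ be the common payoff and $M$ its maximum over $\stone\times\sttwo$. Any pair with payoff at least $M-\eps$ is an $\eps$-equilibrium, and we look for such a pair. Composing $A$ with the two coding maps keeps it Lipschitz and does not change $M$, so we may assume that both systems are shifts. In this proof the constants also depend on $A$.

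Start with a pair that attains $M$. By lemma \ref{mane}, we can replace its second measure by a measure of maximal entropy of its support without changing the payoff. We then do the same with the first measure. This gives a pair $(\mu,\nu)$ that attains $M$, and lemma \ref{heavy} applies to both measures. Let $\mu_i$ and $\nu_j$ be the resulting periodic measures.

The measure $\mu$ is maximizing for $x\mapsto\int A(x,y)\,d\nu(y)$, so
$$\varphi(\mu_i,\nu)\geq M-O(\theta^i).$$
Now let $f(y)=\int A(x,y)\,d\mu_i(x)$. We have $\Lip(f)\leq\Lip(A)$ and
$$M-O(\theta^i)\leq\int f\,d\nu\leq\beta(f)\leq M.$$
Lemma \ref{heavy}, applied on $Y$, gives
$$\varphi(\mu_i,\nu_j)\geq M-O\big((d')^{4j}\theta^i+(\theta')^j\big).$$
Choose an integer $c$ with $(d')^4\theta^c\leq\theta'$, and take
$$j=\left\lceil\frac{(s+1)\log N}{\log(1/\theta')}\right\rceil,\qquad i=cj.$$
The error is $O(N^{-s-1})$, and both periods are $e^{o(j)}=N^{o(1)}$. For large $N$ the error is below $N^{-s}$ and the periods are below $N$. \cqd

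\end{document}
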